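# THE NUMBER OF ATOMS NEEDED BY A BAYES ESTIMATOR TO DOMINATE THE MLE OF A BOUNDED NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Let $X\sim\mathcal N_k(\theta,I)$ with $|\theta|\le m$, and let the loss be squared error. We study the least number $N_k(m)$ of atoms of a prior on the parameter space whose Bayes estimator dominates the maximum likelihood estimator (mle). For fixed $k$ and $m\to\infty$ we prove that $N_k(m)\sim c_k(m^2\log m)^{k/2}$, where $c_k$ is determined by the sparsest positive cubature formula for band-limited functions. The linear programming bound for sphere packings gives a lower bound for $c_k$, and the densest lattice packing gives an upper bound. The two agree for $k=1$, $8$ and $24$; in particular $c_1=\sqrt2/\pi$. For spherically symmetric priors, the least number of spheres is asymptotic to $m\sqrt{2\log m}/(2\pi)$ in every fixed dimension.

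**Key-Words:**

- *Bayes estimator; bounded normal mean; cubature; discrete prior; domination; sphere packing.*

**AMS Subject Classification:**

- 62F10, 62F30, 62C10, 52C17.

## 1. INTRODUCTION

We observe $X\sim\mathcal N_k(\theta,I)$, know that $|\theta|\le m$, and wish to estimate $\theta$ under squared-error loss. The mle is inadmissible, and we ask how simple a Bayes estimator that dominates it can be.

Charras (1979) and Moors (1981) give dominators of the mle, which are in general not Bayes. For $k=1$, Casella and Strawderman (1981) show that the Bayes estimator for the symmetric prior on $\{-m,m\}$ dominates the mle when $m\le1$. Marchand and Perron (2001) extend this to the uniform prior on the boundary sphere when $m\le\sqrt k$, and give sufficient conditions for other spherically symmetric priors. Dou and van Eeden (2009) compare such estimators for $k=1$. They prove that the constant estimator $0$ dominates the mle exactly when $m\le m_1\approx0.5204$, and that Moors' dominator is the two-point Bayes estimator exactly when $m\le1$. They also observe that, for $m=1.5$, a three-point prior gives nearly the same risk function as a continuous prior of Marchand and Perron, with much less computation.

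Let $N_k(m)$ be the least number of atoms of a prior on the parameter space whose Bayes estimator dominates the mle. If a constant dominates the mle, then so does $0$, by symmetry and convexity. The results above therefore say that $N_1(m)=1$ for $m\le m_1$ and $N_1(m)=2$ for $m_1<m\le1$. We determine how far results of this kind can be carried by adding atoms. As $m\to\infty$,

$$N_1(m)\sim\frac{m\sqrt{2\log m}}{\pi},\qquad N_8(m)\sim\frac{(m^2\log m)^4}{6144\,\pi^4},\qquad N_{24}(m)\sim\frac{(m^2\log m)^{12}}{12!\,(8\pi)^{12}} .$$

These numbers are attained by placing all but a vanishing fraction of the atoms on a scaled copy of $\mathbb Z$, of $E_8$ and of the Leech lattice. For every other fixed $k$ we show that $N_k(m)/(m^2\log m)^{k/2}$ has a positive finite limit, which we characterize and bound but do not evaluate.

The closest earlier work that we know of counts atoms for other purposes. Ma, Wu and Yang (2024) find, up to constant factors, how many atoms are needed to approximate a univariate Gaussian mixture. For mixing distributions on $[-m,m]$ and an error polynomially small in $m$, their worst case has order $m\sqrt{\log m}$. Barletta and Dytso (2026a) study the support size of nearly capacity-achieving inputs to a Gaussian channel. Barletta and Dytso (2026b) use Fisher information to bound the support size of least favourable priors from below. Our problem has no given mixture to approximate, and its constraint must hold at every $\theta$, including the boundary, where the mle is hard to beat. To our knowledge, even the order of $N_k(m)$ has not been determined before.

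Several ideas in the proofs are borrowed. We start from the prior of Bickel (1981) and correct it by a restricted Bayes argument in the manner of Hodges and Lehmann (1952). Sign-changing perturbations of the mle near the boundary go back to Shao and Strawderman (1996). Local moment matching is a standard tool for mixtures; see Ma, Wu and Yang (2024). The link between lattice cubature and lattice packing is classical (Sobolev and Vaskevich, 1997), and our linear programming argument is a Euclidean form of Yudin's (1997) bound for spherical designs.

Section 2 states the results, Section 3 compares the constants and the estimators, and Appendix A contains the proofs.

## 2. THE PRIORS

Write $B_r$ for the closed ball of radius $r$ about the origin, $\omega_k$ for the volume of $B_1$, and $\phi$ for the $\mathcal N_k(0,I)$ density. A prior $\Pi$ is a finite non-zero measure on $B_m$, which we do not normalize. Its marginal density and its Bayes estimator are

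$$f_\Pi=\phi*\Pi,\qquad \delta_\Pi(x)=x+\nabla\log f_\Pi(x).$$

The risk is $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$. The mle $\delta^{\rm mle}$ is the projection of $X$ onto $B_m$, so $R(\theta,\delta^{\rm mle})\le k$ on $B_m$. Throughout, $k$ is fixed and $m\to\infty$.

### Cubature measures

Let $\hat\psi(s)=\int\psi(x)e^{-is\cdot x}dx$. Let $\mathcal S_1$ be the class of Schwartz functions whose Fourier transform is supported in the open unit ball. A *cubature measure* is a positive measure $\mu$ on $\mathbb R^k$ such that every $\psi\in\mathcal S_1$ is $\mu$-integrable and

$$\int\psi\,d\mu=\int\psi(x)\,dx .$$

Let $n_k(T)$ be the least number of support points that a cubature measure can have in $\{|x|<T\}$, and put

$$\tau_k=\sup_{T>0}\frac{n_k(T)}{\omega_kT^k}.\tag{2.1}$$

Translates of cubature measures are cubature measures. Averaging over translates gives $n_k(T')T^k\ge n_k(T)(T'-T)^k$ for $T'>T$, so the supremum is also the limit as $T\to\infty$. Thus $\tau_k$ is the number of nodes per unit volume that such a formula needs on large balls. It is positive and finite by Theorem 2.3.

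### A lower bound

The first theorem applies to every Bayes dominator of the mle with finitely many atoms, and more generally to every such Bayes estimator that is as good as $X$.

**Theorem 2.1.** *For each large $m$, let $\Pi_m$ be a prior with finitely many atoms and no other mass, such that $R(\theta,\delta_{\Pi_m})\le k$ on $B_m$. Then, for every fixed open set $D\subset B_1$, the number of atoms of $\Pi_m$ in $mD$ is at least*

$$\big(\tau_k\operatorname{vol}(D)-o(1)\big)\,(2m^2\log m)^{k/2}.$$

### Priors that attain the bound

Let $\lambda$ be the first Dirichlet eigenvalue of $-\nabla^2$ on $B_1$, and let $U$ be the eigenfunction with $U(0)=1$. For $k=1$ we have $U(x)=\cos(\pi x/2)$ and $4\lambda=\pi^2$.

**Theorem 2.2.** *There are priors $\Pi_m$ supported on at most $(\tau_k\omega_k+o(1))(2m^2\log m)^{k/2}$ points of $B_m$ such that, uniformly in $\theta\in B_m$,*

$$R(\theta,\delta_{\Pi_m})\le R(\theta,\delta^{\rm mle})-\frac{4\lambda-o(1)}{m^2}.\tag{2.2}$$

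### The constant

Let $\Delta_k^{\rm lat}$ be the largest density of a lattice packing of equal balls in $\mathbb R^k$. The linear programming bound of Cohn and Elkies (2003) is

$$\Delta_k^{\rm lp}=\inf_h\ \omega_k2^{-k}\,h(0)/\hat h(0).$$

Here $h$ runs over the real, even, continuous, integrable functions with $\hat h\ge0$, $\hat h(0)>0$ and $h(s)\le0$ for $|s|\ge1$.

**Theorem 2.3.** *For every $k$,*

$$\frac{\omega_k}{(4\pi)^k\Delta_k^{\rm lp}}\le\tau_k\le\frac{\omega_k}{(4\pi)^k\Delta_k^{\rm lat}}.$$

For $k=1$ both densities equal $1$, as $h(s)=(1-|s|)_+$ shows. Viazovska (2017) proves that $\Delta_8^{\rm lp}=\Delta_8^{\rm lat}=\pi^4/384$. Cohn, Kumar, Miller, Radchenko and Viazovska (2017) prove that $\Delta_{24}^{\rm lp}=\Delta_{24}^{\rm lat}=\pi^{12}/12!$. Theorems 2.1–2.3 therefore give our main result.

**Corollary 2.1.** *For every fixed $k$, $N_k(m)\sim c_k(m^2\log m)^{k/2}$ as $m\to\infty$, where $c_k=2^{k/2}\omega_k\tau_k$. In particular,*

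$$c_1=\frac{\sqrt2}{\pi},\qquad c_8=\frac1{6144\,\pi^4},\qquad c_{24}=\frac1{12!\,(8\pi)^{12}}.$$

### Spherically symmetric priors

Let $S_k(m)$ be the least number of spheres about the origin that carry a spherically symmetric prior whose Bayes estimator dominates the mle. The origin counts as a sphere. By Marchand and Perron (2001), $S_k(m)=1$ for $m\le\sqrt k$.

**Theorem 2.4.** *For every fixed $k$, $S_k(m)\sim m\sqrt{2\log m}/(2\pi)$ as $m\to\infty$.*

## 3. COMPARISONS

Table 1 lists the bounds on $c_k$ given by Theorem 2.3. The lower bounds for $k=2,3,4$ use the numerical bounds $0.28868$, $0.18616$ and $0.13126$ on $\Delta_k^{\rm lp}/\omega_k$ from Cohn and Elkies (2003).

**Table 1:** Bounds on $c_k$, and the lattice of atoms that gives the upper bound.

| $k$ | Lower bound | Upper bound | Lattice |
|---|---|---|---|
| 1 | $\sqrt2/\pi$ | $\sqrt2/\pi$ | $\mathbb Z$ |
| 2 | $0.1378$ | $\sqrt3/(4\pi)\approx0.13783$ | hexagonal |
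| 3 | $0.0320$ | $1/(3\pi^2)\approx0.0338$ | body-centred cubic |
| 4 | $0.00603$ | $1/(16\pi^2)\approx0.00633$ | $D_4$ |
| 8 | $1/(6144\pi^4)$ | $1/(6144\pi^4)$ | $E_8$ |
| 24 | $1/(12!\,(8\pi)^{12})$ | $1/(12!\,(8\pi)^{12})$ | Leech |

The results and their proofs show the following.

1. The estimators of Theorem 2.2 are unique Bayes estimators and hence admissible. The minimax risk is at least $k-4\lambda/m^2$ (Lemma A.1), so they are also asymptotically minimax to second order, in the sense of Bickel (1981).

2. To first order, being as good as $X$ takes as many atoms as dominating the mle while being second-order minimax.

3. If a prior with $(1+o(1))N_k(m)$ atoms gives a dominator, then by Theorem 2.1 its atoms are asymptotically uniformly distributed over the ball.

4. For $k=1$ and away from the endpoints, one can use equally spaced atoms, with spacing $(2\pi-o(1))/\sqrt{2\log m}$ and weights $\cos^2(\pi\theta/2m)$. In every dimension, the part of our prior in a boundary shell of width $o(m)$ comes from a convex optimization problem and is not in closed form.

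5. The choice of lattice matters. With a cubic grid, the same construction uses $16$ times as many atoms for $k=8$, and $2^{24}$ times as many for $k=24$.

## APPENDIX

## A. PROOFS OF THE RESULTS IN SECTION 2

We put

$$L=\log m,\qquad b=m/L^{k+1}.$$

The positive constants $c,C$ depend only on $k$ and on parameters that are held fixed. We write $\tilde O(A)$ for a quantity bounded in absolute value by $m^{o(1)}A$. A quantity is *negligible* if it is $O(m^{-J})$ for every $J$. These bounds are uniform in the points and measures involved. We write $|\Pi|$ for total mass and $B(x,r)=x+B_r$.

### A.1. Two preliminary lemmas

Let $\mathcal R(\Pi)=\int R(\theta,\delta_\Pi)\,d\Pi$. For every estimator $\delta$,

$$\int R(\theta,\delta)\,d\Pi=\mathcal R(\Pi)+\int|\delta-\delta_\Pi|^2f_\Pi\,dx.\tag{A.1}$$

The eigenfunction $U$ is radial and smooth on $B_1$, has non-zero radial derivative on the boundary, and satisfies $c(1-|x|)\le U(x)\le1$. Let $u(\theta)=U(\theta/m)$ on $B_m$ and $u=0$ elsewhere. Bickel's prior is $\Pi_1=u^2d\theta$, and its mass has order $m^k$. Write $f_1$ and $\delta_1$ for its marginal density and Bayes estimator.

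**Lemma A.1.** *For large $m$:*

**(i)** $\int|\delta_1(x)-x|^2f_1\,dx=k|\Pi_1|-\mathcal R(\Pi_1)\le4\lambda m^{-2}|\Pi_1|$.

**(ii)** *$|\nabla f_1|\le C/m$ everywhere, $f_1\ge c(b/m)^2$ on $B_{m-b/2}$, and $f_1\ge m^{-11}$ on $B_{m+4\sqrt L}$.*

**(iii)** *$R(\theta,\delta^{\rm mle})-R(\theta,\delta_1)=4\lambda m^{-2}+\tilde O(m^{-4})$ on $B_{m-b}$.*

**Proof:** (i) The equality is (A.1) with $\delta(x)=x$. By the Cauchy–Schwarz inequality, $|\nabla f_1|^2\le4f_1\,(\phi*|\nabla u|^2)$. Now use $\int|\nabla u|^2=\lambda m^{-2}\int u^2$.

(ii) The first two claims follow from $|\nabla u^2|\le C/m$ and $u\ge c(m-|\theta|)/m$. For the third, some unit ball inside $B_{m-1}$ lies within distance $4\sqrt L+3$ of the given point, and $u\ge c/m$ on that ball.

(iii) Stein's (1981) identity gives

$$R(\theta,\delta_1)=k+E_\theta\big[2\nabla^2f_1/f_1-|\nabla f_1|^2/f_1^2\big].$$

The bracket is $O((m+|x|)^2)$ everywhere. If $f_1$ is replaced by $u^2$, it equals $4\nabla^2u/u=-4\lambda m^{-2}$ inside the ball. On $B_{m-b/2}$, Taylor's formula gives $\partial^\alpha f_1=\partial^\alpha u^2+O(m^{-|\alpha|-2})$ for $|\alpha|\le2$, so there the bracket is $-4\lambda m^{-2}+\tilde O(m^{-4})$. For $\theta\in B_{m-b}$, the contribution of $X\notin B_{m-b/2}$ is negligible, and so is $k-R(\theta,\delta^{\rm mle})$. □

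Fix a function $\psi_0\in\mathcal S_1$ with $\psi_0\ge1_{B_1}$. A large multiple of $\psi^2$ will do, where $\hat\psi$ is a smooth, even, non-negative bump supported in $B_{1/3}$.

For a cubature measure $\mu$ and $\Omega\ge1$, put $\mu_\Omega(A)=\Omega^{-k}\mu(\Omega A)$. This measure integrates exactly every Schwartz function whose Fourier transform is supported in $\{|s|<\Omega\}$.

**Lemma A.2.** *For every cubature measure $\mu$, every $\Omega\ge1$, every $x$ and every continuous function $\psi$,*

$$\int|\psi(\theta-x)|\,(d\mu_\Omega+d\theta)\le C\sup_y(1+|y|)^{k+1}|\psi(y)|.$$

*If $\psi$ is a Schwartz function, the right-hand side is at most $C\sum_{|\alpha|\le k+1}\|\partial^\alpha\hat\psi\|_1$.*

**Proof:** Integrating translates of $\psi_0$ shows that $\mu$ gives mass at most $C$ to each unit ball. A ball of radius $\Omega$ is covered by $C\Omega^k$ unit balls, so the same holds for $\mu_\Omega$. Summing over unit cubes gives the first claim. The second follows by Fourier inversion. □

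### A.2. Proofs for the lower bound

We show that, near most points, a magnified copy of the prior is close to a cubature measure.

**Lemma A.3.** *Fix $0<\varepsilon<1$ and let $\Omega=\sqrt{2(1-\varepsilon)L}$. To each prior $\Pi$ with $R(\cdot,\delta_\Pi)\le k$ on $B_m$ one can assign a set $G\subset B_m$, rotation invariant if $\Pi$ is, with the following properties.*

**(i)** $\operatorname{vol}(B_m\setminus G)=O(m^k/L)$.

**(ii)** *Given any sequence of such priors with $m\to\infty$, and points $z\in G$, there are measures supported in $\Omega(\operatorname{supp}\Pi-z)$ that converge vaguely, along a subsequence, to a cubature measure.*

**Proof:** (i) Write $f=f_\Pi$. By (A.1),

$$\int|\delta_\Pi-\delta_1|^2f_1\le k|\Pi_1|-\mathcal R(\Pi_1).$$

Lemma A.1(i) and the triangle inequality give $\int|\nabla\log f|^2f_1\le Cm^{k-2}$. By Lemma A.1(ii),

$$\int_{B_{m-b}}|\nabla\log f|^2\le Cm^{k-2}L^{2k+2}.$$

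Let $G$ be the set of $z\in B_{m-2b}$ with $\int_{B(z,2L)}|\nabla\log f|^2\le L^{3k+3}m^{-2}$. Fubini's theorem and Markov's inequality give (i).

(ii) Translate $z$ to the origin, and multiply $\Pi$ by a constant so that $\log f$ has mean zero on $B_{2L}$. Poincaré's inequality gives $\|\log f\|_{L^2(B_{2L})}=\tilde O(1/m)$.

The function $\log f(x)+|x|^2/2$ is convex, so $\log f(x)$ exceeds its average over $B(x,1)$ by at most $1/2$. Hence $\log f\le1$ on $B_L$ for large $m$. There $|f-1|\le e|\log f|$, and so

$$\int_{B_L}|f-1|=\tilde O(1/m).\tag{A.2}$$

Let $\Pi'$ be the restriction of $\Pi$ to $B_L$. Then $|\Pi'|\le C\int_{B_L}f\le CL^k$. Suppose that $|x|\le L/2$ and $|\theta|>L$. All points of the unit ball about $(L-1)\theta/|\theta|$ are closer to $\theta$ than $x$ is, by at least $L/2-2$. Therefore

$$\phi(x-\theta)\le Ce^{-(L/2-2)^2/2}\int_{B_L}\phi(y-\theta)\,dy.$$

Integrating against $\Pi-\Pi'$ shows that $f-f_{\Pi'}$ is negligible on $B_{L/2}$.

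Put $\kappa=1+\varepsilon$ and $w(\theta)=\exp(-\varepsilon|\theta|^2/(2\kappa))$. Completing the square shows that $w(\theta)e^{is\cdot\theta}=(\phi*K_s)(\theta)$, where

$$K_s(x)=\kappa^{k/2}\exp\big(\kappa|s|^2/2+i\kappa s\cdot x-\varepsilon|x|^2/2\big).$$

For $|s|\le\Omega$ we have $|K_s(x)|\le Cm^{1-\varepsilon^2}e^{-\varepsilon|x|^2/2}$. Using (A.2) on $B_{L/2}$, and $f_{\Pi'}\le CL^k$ outside it, we obtain

$$\int w(\theta)e^{is\cdot\theta}\,(d\Pi'-d\theta)=\int K_s\,(f_{\Pi'}-1)\,dx=\tilde O(m^{-\varepsilon^2}),\qquad|s|\le\Omega.\tag{A.3}$$

Define $\mu^{(m)}$ by $\int\psi\,d\mu^{(m)}=\Omega^k\int\psi(\Omega\theta)w(\theta)\,d\Pi'$. For $\psi\in\mathcal S_1$, Fourier inversion and (A.3) give

$$\int\psi\,d\mu^{(m)}=\int\psi(y)w(y/\Omega)\,dy+o(1)\|\hat\psi\|_1.\tag{A.4}$$

Applied to translates of $\psi_0$, this bounds $\mu^{(m)}(B(x,1))$ uniformly in $x$ and $m$. So a subsequence converges vaguely, and the integrals of Schwartz functions converge along it. By (A.4), the limit is a cubature measure. □

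**Proof of Theorem 2.1:** Fix $T$ and $\varepsilon$. We claim that, for large $m$, every $z\in G$ has at least $n_k(T)$ atoms of $\Pi_m$ at distance less than $T/\Omega$.

If not, apply Lemma A.3(ii) to a sequence of exceptions. The limit has at least $n_k(T)$ support points in $\{|y|<T\}$. Choose disjoint open neighbourhoods of $n_k(T)$ of them inside this ball. Each neighbourhood eventually has positive mass under the approximating measures, which is a contradiction.

Let $K\subset D$ be compact, and let $N$ be the number of atoms in $mD$. Integrating the claim over $z\in G\cap mK$ gives

$$N\,\omega_k(T/\Omega)^k\ge n_k(T)\,\big(\operatorname{vol}(K)-o(1)\big)\,m^k.$$

Let $m\to\infty$, take the supremum over $T$ and $K$, and let $\varepsilon\downarrow0$. □

### A.3. Proofs for the dominating priors

We first construct an auxiliary dominator that is not Bayes. From it we obtain a Bayes dominator whose prior is essentially $\Pi_1$ outside a thin shell. We then discretize that prior.

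**Lemma A.4.** *Let $\beta=4\lambda/(m+L)^2$. For large $m$ there is an estimator $\delta^*$ with $R(\theta,\delta^*)\le R(\theta,\delta^{\rm mle})-\beta$ on $B_m$.*

**Proof:** On $B_m$, let $g$ be the gradient of $2\log U(x/(m+L))$. Then $2\operatorname{div}g+|g|^2=-\beta$, and

$$g(x)=-\frac{2+o(1)}{L}\,\frac{x}{|x|}\qquad\text{for } m-\tfrac14\le|x|\le m .$$

Let $\rho$ be the probability density proportional to $y^3(\frac14-y)^3$ on $[0,\frac14]$, and put

$$\chi(y)=\int_{-\infty}^y\rho+4\rho(y)+2\rho'(y)+\rho''(y).$$

This function is Lipschitz, vanishes for $y\le0$, and equals $1$ for $y\ge\frac14$. Put $Y=m-|X|$ and $\delta^*=\delta^{\rm mle}+\chi(Y)g(X)$, the second term being zero outside $B_m$. Projecting $\delta^*$ onto $B_m$ can only lower its risk.

The mle equals $X$ wherever $\chi(Y)\ne0$. Stein's identity therefore gives

$$\begin{aligned}R(\theta,\delta^{\rm mle})-R(\theta,\delta^*)&=-E_\theta\big[2\operatorname{div}(\chi g)+\chi^2|g|^2\big]\\&=\beta P_\theta(Y>\tfrac14)+\frac4L\,E_\theta\big[-\chi'(Y)+o(1);\ 0\le Y\le\tfrac14\big].\end{aligned}$$

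Since $\beta=o(1/L)$, it suffices to show that, uniformly on $B_m$,

$$-E_\theta\chi'(Y)\ge c\,P_\theta(Y\le\tfrac14).\tag{A.5}$$

Let $\varphi$ be the univariate standard normal density, and let $d=m-|\theta|\ge0$. The density of $|X|$ at $r$ is $A(r)\varphi(r-|\theta|)$, where $A(r)$ is a constant multiple of $r^{k-1}\int_{|v|=1}e^{-r|\theta|(1-v_1)}dv$. The ratio

$$t\int(1-v_1)e^{-t(1-v_1)}dv\Big/\int e^{-t(1-v_1)}dv$$

is continuous in $t\ge0$ and tends to $(k-1)/2$ by Laplace's method. Hence $|(\log A)'(r)|\le C/r$. So the density of $Y$ equals $A(m)\varphi(d-y)(1+O(1/m))$ on $[0,\frac14]$, and it is at most $A(m)\varphi(d)(1+|y|)^Ce^{-y^2/2}$ for $y<0$.

On $[0,\frac14]$, $\varphi(d-y)$ is within constant factors of $\varphi(d)e^{dy}$. Thus $P_\theta(Y\le\frac14)$ is within constant factors of $A(m)Q$, where $Q=\varphi(d)e^{d/4}/(1+d)$.

Next, $-(\varphi+4\varphi'+2\varphi''+\varphi''')=P\varphi$ with $P(t)=1+t(t-1)^2$. This polynomial satisfies $P(t)\ge c(1+|t|)^3$ for $t\ge-\frac14$. Integration by parts gives

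$$-\int\chi'(y)\varphi(d-y)\,dy=\int\rho(y)(P\varphi)(d-y)\,dy\ge c(1+d)^3\varphi(d)\int\rho(y)e^{dy}dy\ge cQ,$$

because $\int\rho(y)e^{dy}dy\ge ce^{d/4}(1+d)^{-4}$. The factor $1+O(1/m)$ in the density changes the left-hand side by $O(Q/m)$. This proves (A.5). □

**Lemma A.5.** *Fix $0<\gamma<1$ and let $V=4\gamma\lambda m^{-2}$. For large $m$ there is a spherically symmetric measure $\nu\ge0$ on $B_m$, with $|\nu|=\tilde O(m^{k-1})$, such that:*

**(i)** *the Bayes estimator $\delta_0$ for $\Pi_0=\Pi_1+\nu$ satisfies $R(\theta,\delta_0)\le R(\theta,\delta^{\rm mle})-V$ on $B_m$;*

**(ii)** *$\nu(B_{m-3b})$ is negligible.*

**Proof:** (i) Put $\bar R=R(\cdot,\delta^{\rm mle})-V$. For finite measures $\nu\ge0$ on $B_m$, put

$$\Psi(\nu)=\mathcal R(\Pi_1+\nu)-\int\bar R\,d\nu .$$

This is an infimum, over estimators with values in $B_m$, of weakly continuous affine functions of $\nu$. It is therefore concave and upper semicontinuous. Using $\delta^*$ in the infimum, together with Lemma A.1(i), gives

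$$\Psi(\nu)-\Psi(0)+(\beta-V)|\nu|\le(4\lambda m^{-2}-\beta)|\Pi_1|=\tilde O(m^{k-3}).\tag{A.6}$$

Since $\beta-V\ge cm^{-2}$, weak compactness gives a maximizer $\nu$, and $|\nu|=\tilde O(m^{k-1})$. By averaging over rotations we may take it to be spherically symmetric.

Let $\sigma$ be either a point mass in $B_m$ or $-\nu$. For $0<t<1$, let $\delta^{(t)}$ be the Bayes estimator for $\Pi_0+t\sigma$. Since $\int R(\theta,\delta^{(t)})\,d\Pi_0\ge\mathcal R(\Pi_0)$,

$$0\ge\Psi(\nu+t\sigma)-\Psi(\nu)\ge t\int\big(R(\theta,\delta^{(t)})-\bar R\big)\,d\sigma.$$

As $t\downarrow0$, $\delta^{(t)}\to\delta_0$ pointwise and boundedly. Hence $R(\cdot,\delta_0)\le\bar R$ on $B_m$, with equality $\nu$-almost everywhere.

(ii) We may assume that $\nu\ne0$. Write $f_0=f_1+f_\nu$ and $p=f_\nu/f_0$. We first bound $p$ on the shell $\Sigma=\{m-4b\le|x|\le m-b\}$.

The equality just proved gives $\Psi(\nu)=\int R(\theta,\delta_0)\,d\Pi_1$. By (A.1) and (A.6),

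$$\int|\delta_0-\delta_1|^2f_1=\Psi(\nu)-\Psi(0)=\tilde O(m^{k-3}).$$

The radial function $H=\log(f_0/f_1)$ has gradient $\delta_0-\delta_1$, and $1/f_1=\tilde O(1)$ on $\Sigma$. Hence $\int_{m-4b}^{m-b}H'(r)^2dr=\tilde O(m^{-2})$, and the oscillation of $H$ on $\Sigma$ is $\tilde O(m^{-1/2})$. Moreover $p\le H\le f_\nu/f_1$, so the average of $H$ over $\Sigma$ is $\tilde O(|\nu|m^{-k})=\tilde O(1/m)$. Therefore

$$p=\tilde O(m^{-1/2})\quad\text{on }\Sigma.\tag{A.7}$$

Now put

$$\ell=m^{4/5},\qquad\zeta(\theta)=\exp\big(-(|\theta|-m+3b)_+/\ell\big),\qquad\nu'=\zeta\nu.$$

The weight $\zeta$ equals $1$ on $B_{m-3b}$ and is negligible outside $B_{m-2b}$. It suffices to show that $|\nu'|$ is negligible. Since $\delta_0=(1-p)\delta_1+p\delta_\nu$, identity (A.1) for $\nu'$ and convexity give

$$\int\big(R(\theta,\delta_0)-R(\theta,\delta_1)\big)d\nu'=\int\big(|\delta_0-\delta_{\nu'}|^2-|\delta_1-\delta_{\nu'}|^2\big)f_{\nu'}\le\int p\,|\delta_\nu-\delta_{\nu'}|^2f_{\nu'}.\tag{A.8}$$

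On the left, $R(\cdot,\delta_0)=\bar R$ almost everywhere for $\nu'$. By Lemma A.1(iii), the left-hand side is at least $cm^{-2}|\nu'|$ minus a negligible quantity.

On the right, $|\delta_\nu-\delta_{\nu'}|\le2m$. The sets $\{|x|>m-b\}$ and $\{x\in B_m:f_{\nu'}(x)<\exp(-L^{3/2})\}$ have negligible $f_{\nu'}$-mass, so their contribution is negligible. At any other $x$ we have $f_\nu(x)\ge f_{\nu'}(x)\ge\exp(-L^{3/2})$. The posteriors for $\nu$ and $\nu'$ then both give negligible mass to $\{|\theta-x|>L\}$.

On $B(x,L)$ we have $\zeta(\theta)/\zeta(x)=1+O(L/\ell)$, and so $|\delta_\nu(x)-\delta_{\nu'}(x)|=O(L^2/\ell)$. If $|x|<m-4b$, then $\zeta=1$ on $B(x,L)$ and this difference is negligible. The remaining $x$ lie in $\Sigma$, where (A.7) applies. Thus (A.8) yields

$$cm^{-2}|\nu'|\le\tilde O(m^{-1/2}\ell^{-2})\,|\nu'|+\text{a negligible quantity}.$$

Since $m^{-1/2}\ell^{-2}=m^{-21/10}$, it follows that $|\nu'|$ is negligible. □

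Let $\eta$ be a smooth radial function with values in $[0,1]$ that equals $1$ on $B_{m-6b}$, vanishes outside $B_{m-5b}$, and has $j$-th derivatives $O(b^{-j})$. Put $a=\eta u^2$. Then

$$\Pi_0=a\,d\theta+\Pi_2+\nu|_{B_{m-3b}},$$

where $\Pi_2\ge0$ is spherically symmetric, is carried by $\{m-6b\le|\theta|\le m\}$, and has mass $O(m^k)$.

**Lemma A.6.** *Fix $0<\varepsilon<\frac12$ and let $\Omega=\sqrt{2(1+\varepsilon)L}$. Let $\mu$ be a cubature measure. Let $\Pi_2'$ be a measure on $B_m$ such that $f_{\Pi_2'}-f_{\Pi_2}$ and its gradient are negligible on $\mathbb R^k$. Then the prior $\Pi=a\mu_\Omega+\Pi_2'$ satisfies*

$$R(\theta,\delta_\Pi)=R(\theta,\delta_0)+\tilde O(m^{-2-\varepsilon})\quad\text{on }B_m.$$

**Proof:** Put $q(x)=\int a(\theta)\phi(x-\theta)\,(d\mu_\Omega-d\theta)$. By Lemma A.5(ii), $f_\Pi-f_0-q$ and its gradient are negligible. We claim that

$$|q|+|\nabla q|=\tilde O(m^{-1-\varepsilon}),\qquad\phi*\nabla^2q=\tilde O(m^{-2-2\varepsilon}).\tag{A.9}$$

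Each of $q$, $\partial_iq$ and $\phi*\nabla^2q$ has the form $\int a(\theta)F(\theta-x)(d\mu_\Omega-d\theta)$, where $F(y)$ is a fixed polynomial times $e^{-|y|^2/(2v)}$. Here $v=1$ for the first two and $v=2$ for the last. Replace $a$ by its Taylor polynomial of degree two at $x$, whose coefficients are bounded. By Lemma A.2, the error is $O(b^{-3})$.

It remains to integrate functions $y^\alpha F(y)$, whose Fourier transforms are polynomials times $e^{-v|s|^2/2}$. Split each transform by a smooth cutoff that equals $1$ for $|s|\le\Omega-2$ and $0$ for $|s|\ge\Omega-1$. The inner part is integrated exactly by $\mu_\Omega$. By Lemma A.2, the outer part contributes at most $C\Omega^Ce^{-v(\Omega-2)^2/2}=\tilde O(m^{-v(1+\varepsilon)})$. This proves (A.9).

Fix $\theta\in B_m$ and let $\mathcal E=\{|X-\theta|\le4\sqrt L\}$. Its complement has probability $\tilde O(m^{-8})$, and both losses are at most $4m^2$. So it suffices to compare the losses on $\mathcal E$.

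Suppose that $|\theta|\ge m-4b$. On $\mathcal E$, the point $X$ is at distance at least $b/2$ from the support of $a$, so $q(X)$ and $\nabla q(X)$ are negligible. Since $f_0(X)\ge m^{-11}$ by Lemma A.1(ii), $\delta_\Pi(X)-\delta_0(X)$ is negligible too.

Suppose that $|\theta|<m-4b$. On $\mathcal E$, $f_\nu(X)$ and $\nabla f_\nu(X)$ are negligible by Lemma A.5(ii). Lemma A.1(ii) and (A.9) then give

$$\delta_0(X)-X=\tilde O(1/m),\qquad\delta_\Pi(X)-\delta_0(X)=\frac{\nabla q(X)}{f_1(\theta)}+\tilde O(m^{-2-\varepsilon}).$$

Hence, on $\mathcal E$,

$$|\delta_\Pi(X)-\theta|^2-|\delta_0(X)-\theta|^2=\frac{2\,(X-\theta)\cdot\nabla q(X)}{f_1(\theta)}+\tilde O(m^{-2-\varepsilon}).$$

By Stein's identity, the first term on the right has expectation $2(\phi*\nabla^2q)(\theta)/f_1(\theta)$, which is $\tilde O(m^{-2-2\varepsilon})$. The complement of $\mathcal E$ contributes $\tilde O(m^{-8})$ to this expectation. □

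**Proof of Theorem 2.2:** Fix $\gamma$ and $\varepsilon$, and choose $\mu$ attaining $n_k(m\Omega)$. By (2.1), $a\mu_\Omega$ is supported on at most $\tau_k\omega_k(m\Omega)^k$ points.

To construct $\Pi_2'$, let $n=\lceil L\rceil$ and cut the shell carrying $\Pi_2$ into $O(m^{k-1}b)$ pieces by a grid of unit cubes. By Carathéodory's theorem, the restriction of $\Pi_2$ to a piece can be replaced by a positive measure on at most $n^k$ points of its closure, without changing the integral of any polynomial of degree less than $n$.

Fourier inversion shows that the $n$-th derivatives of $\phi$ and $\nabla\phi$ in any unit direction are at most $C\sqrt{(n+1)!}$. By Taylor's formula, the replacements change $f_{\Pi_2}$ and its gradient by at most $|\Pi_2|C^n/\sqrt{n!}$, which is negligible. The resulting measure $\Pi_2'$ has $O(m^{k-1}bL^k)=O(m^k/L)$ atoms.

By Lemmas A.5 and A.6, the Bayes estimator for $a\mu_\Omega+\Pi_2'$ improves on the mle by at least $(4\gamma\lambda-o(1))m^{-2}$ on all of $B_m$. Its prior has at most $(\tau_k\omega_k+o(1))(2(1+\varepsilon)m^2L)^{k/2}$ atoms. Letting $\gamma\uparrow1$ and $\varepsilon\downarrow0$ sufficiently slowly with $m$ proves the theorem. □

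### A.4. Proof of Theorem 2.3

Let $\Gamma$ be a densest packing lattice, scaled to have minimal distance $1$. Its covolume is $\omega_k2^{-k}/\Delta_k^{\rm lat}$. The lattice

$$\Lambda=\{x:\ x\cdot s\in2\pi\mathbb Z\ \text{ for all }s\in\Gamma\}$$

then has covolume $v=(4\pi)^k\Delta_k^{\rm lat}/\omega_k$. For $\psi\in\mathcal S_1$ and any $y$, Poisson summation gives

$$v\sum_{x\in\Lambda}\psi(y+x)=\sum_{s\in\Gamma}\hat\psi(s)e^{is\cdot y}=\hat\psi(0).$$

So every translate of $\Lambda$ carries a cubature measure. On average over $y$, the translate has $\omega_kT^k/v$ points in $\{|x|<T\}$. Hence $\tau_k\le1/v$, which is the upper bound.

For the lower bound, fix $h$ as in the definition of $\Delta_k^{\rm lp}$. Fix also $0<t<1$ and a smooth non-zero function $w\ge0$ supported in the open unit ball. Let $\mu$ attain $n=n_k(T)$, put $w_T(x)=w(x/T)$, and let $\sigma=w_T\mu$. This measure has masses $\sigma_1,\dots,\sigma_n\ge0$ at points $x_1,\dots,x_n$.

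Split $\hat w_T$ by a fixed smooth cutoff that equals $1$ near the origin and is supported in $\{|s|<1-t\}$. For $|s|\le t$, the inner part of $w_T$ multiplied by $e^{-is\cdot x}$ belongs to $\mathcal S_1$. The outer part tends to zero in the Schwartz topology as $T\to\infty$. By Lemma A.2,

$$\hat\sigma(s)=\hat w_T(s)+o(1)\qquad\text{uniformly for }|s|\le t.$$

Since $\hat h\ge0$, we have $h\le h(0)$. The sign conditions on $h$ and $\hat h$, and Plancherel's theorem, give

$$\begin{aligned}t^k\hat h(0)\frac{(\sum_i\sigma_i)^2}{n}&\le t^k\sum_{i,j}\sigma_i\sigma_j\,\hat h\big(t(x_i-x_j)\big)=\int h(s/t)\,|\hat\sigma(s)|^2ds\\&\le h(0)\int_{|s|\le t}|\hat\sigma(s)|^2ds\le h(0)(2\pi T)^k\Big(\int w^2+o(1)\Big).\end{aligned}$$

Here $\sum_i\sigma_i=\hat\sigma(0)=T^k\int w+o(1)$. Letting $T\to\infty$, we obtain

$$\tau_k\ge\frac{t^k\,\hat h(0)}{(2\pi)^k\,h(0)}\cdot\frac{(\int w)^2}{\omega_k\int w^2}.$$

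Let $t\uparrow1$, let $w$ increase to the indicator of the open unit ball, and optimize over $h$. □

### A.5. Proof of Theorem 2.4

Let $\xi_1<\xi_2<\cdots$ be the positive zeros of the Bessel function $J_{k/2}$, so that $\xi_j\sim\pi j$. We use a formula of Ben Ghanem and Frappier (1998), in the form of Theorem 3.1 of Cohn (2002). In our normalization it says that there are positive weights $W_j$ with

$$\int\psi(x)\,dx=W_0\,\psi(0)+\sum_{j\ge1}W_j\,\psi(2\xi_je_1)$$

for every radial $\psi\in\mathcal S_1$, where $e_1$ is the first unit vector. The class $\mathcal S_1$ is closed under averaging over rotations. So putting mass $W_0$ at the origin, and spreading $W_j$ uniformly over the sphere of radius $2\xi_j$, gives a cubature measure $\mu$.

Use this $\mu$ in Lemma A.6. Then $a\mu_\Omega$ is carried by $(1+o(1))m\Omega/(2\pi)$ spheres. Construct $\Pi_2'$ by matching the moments of $|\theta|$ of degree less than $n=\lceil L\rceil$ on unit intervals of radii, keeping each sphere uniform. The Taylor estimate in the proof of Theorem 2.2 applies along each ray, so the error is negligible. This step uses $O(bL)=o(m)$ spheres. Letting $\varepsilon\downarrow0$ gives the upper bound.

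For the lower bound, let $\Pi$ be a spherically symmetric prior on $S$ spheres whose Bayes estimator dominates the mle. Take $\Omega$ and $G$ from Lemma A.3. By part (i) of that lemma, the radii $r\in[1,m]$ with $re_1\in G$ have Lebesgue measure $(1-o(1))m$. Fix $T>0$ and $0<t<1$. We claim that, for large $m$, at least $n_1(tT)$ of the radii of $\Pi$ lie within $T/\Omega$ of each such $r$.

If not, take a sequence of exceptions. Pass to a subsequence along which the number $n<n_1(tT)$ of these radii $r_i$ is constant, each $\Omega(r_i-r)$ converges, and Lemma A.3(ii) at $z=re_1$ gives a limit $\mu$. Since $\Omega(|re_1+y/\Omega|-r)\to y_1$ locally uniformly, the restriction of $\mu$ to $\{|y_1|<T\}$ is carried by at most $n$ hyperplanes $y_1=\text{constant}$.

Choose a Schwartz function $\psi_1\ge0$ on $\mathbb R^{k-1}$ with integral $1$ and Fourier transform supported in $\{|s|<1-t\}$. For $k=1$ take $\psi_1=1$. The image of $\psi_1(y_2,\dots,y_k)\,\mu$ under $y\mapsto ty_1$, multiplied by $t$, is a cubature measure on $\mathbb R$. It has at most $n$ support points in $(-tT,tT)$. This contradiction proves the claim.

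Integrating the claim over $r$ gives

$$S\cdot 2T/\Omega\ge n_1(tT)\,(1-o(1))\,m.$$

Taking the supremum over $T$, we obtain $\liminf S/(m\Omega)\ge t\tau_1$. By Theorem 2.3, $\tau_1=1/(2\pi)$. Let $t\uparrow1$ and $\varepsilon\downarrow0$. □

## REFERENCES

[1] Barletta, L. and Dytso, A. (2026a). Support size of ε-capacity-achieving inputs for the amplitude-constrained AWGN channel, arXiv:2604.14915.

[2] Barletta, L. and Dytso, A. (2026b). Fisher information and support complexity of Gaussian mixtures, arXiv:2610.21726.

[3] Ben Ghanem, R. and Frappier, C. (1998). Explicit quadrature formulae for entire functions of exponential type, *Journal of Approximation Theory*, **92**, 267–279.

[4] Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted, *Annals of Statistics*, **9**, 1301–1309.

[5] Casella, G. and Strawderman, W.E. (1981). Estimating a bounded normal mean, *Annals of Statistics*, **9**, 870–878.

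[6] Charras, A. (1979). *Propriété Bayésienne et Admissibilité d'Estimateurs dans un Sous-ensemble Convexe de* $\mathbb R^p$, PhD thesis, Université de Montréal.

[7] Cohn, H. (2002). New upper bounds on sphere packings II, *Geometry & Topology*, **6**, 329–353.

[8] Cohn, H. and Elkies, N. (2003). New upper bounds on sphere packings I, *Annals of Mathematics*, **157**, 689–714.

[9] Cohn, H.; Kumar, A.; Miller, S.D.; Radchenko, D. and Viazovska, M. (2017). The sphere packing problem in dimension 24, *Annals of Mathematics*, **185**, 1017–1033.

[10] Dou, Y. and van Eeden, C. (2009). Comparisons of the performances of estimators of a bounded normal mean under squared-error loss, *REVSTAT*, **7**, 203–226.

[11] Hodges, J.L. and Lehmann, E.L. (1952). The use of previous experience in reaching statistical decisions, *Annals of Mathematical Statistics*, **23**, 396–407.

[12] Ma, Y.; Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures, arXiv:2404.08913.

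[13] Marchand, É. and Perron, F. (2001). Improving on the MLE of a bounded normal mean, *Annals of Statistics*, **29**, 1078–1093.

[14] Moors, J.J.A. (1981). Inadmissibility of linearly invariant estimators in truncated parameter spaces, *Journal of the American Statistical Association*, **76**, 910–915.

[15] Shao, P.Y.-S. and Strawderman, W.E. (1996). Improving on the MLE of a positive normal mean, *Statistica Sinica*, **6**, 259–274.

[16] Sobolev, S.L. and Vaskevich, V.L. (1997). *The Theory of Cubature Formulas*, Kluwer, Dordrecht.

[17] Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution, *Annals of Statistics*, **9**, 1135–1151.

[18] Viazovska, M.S. (2017). The sphere packing problem in dimension 8, *Annals of Mathematics*, **185**, 991–1015.

[19] Yudin, V.A. (1997). Lower bounds for spherical designs, *Izvestiya: Mathematics*, **61**, 673–683.
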